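# Streaming Learners Provably Need Nearly Quadratic Memory for Linear-Size Decision Trees and DNFs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision trees, DNF formulas and juntas are among the most studied concept classes in learning theory. However, the memory needed to learn them from polynomially many examples has been known only up to polynomial factors. For linear-size trees and DNFs on $n$ variables, storing a training set takes $\tilde O(n^2)$ bits, while the lower bounds inherited from sparse parities are only $n\cdot\mathrm{polylog}(n)$. We close this gap for all three classes, for one-pass learners with uniform inputs and noiseless labels. For polynomial $s$, we prove that size-$s$ decision trees and $s$-term DNFs require $(ns)^{1-o(1)}$ bits, so storing a training set is essentially optimal. For $k$-juntas with $k=\Theta(\log n)$, the optimal memory is instead $(n2^{k/2}+2^k)^{1\pm o(1)}$. A learner with polynomially less memory needs $n^{\Omega(\log n)}$ examples, if it can learn at all. The proof shows that, for suitable random targets, a learner with $S$ bits knows no more than can be deduced from roughly $S/n$ stored examples.

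## 1 Introduction

Memory-bounded learning asks how much of the data a learner has to retain (Shamir, 2014; Steinhardt et al., 2016). The learner reads a stream of examples $(x,f(x))$, where $x$ is uniform on $\{\pm1\}^n$ and $f$ belongs to a known class, and it keeps $S$ bits between examples. The baseline is to store enough examples to identify $f$. The central question is whether a polynomially longer stream allows much less memory.

For parities it does not. Raz (2016) proves that parity learning needs either $\Omega(n^2)$ bits or exponentially many examples. Kol et al. (2017) extend this phenomenon to sparse parities. In the form given by Garg et al. (2018), parities of $k\le n^{0.9}$ variables need either $\Omega(nk^{0.99})$ bits or $k^{\Omega(k)}$ examples. Such a parity is a $k$-junta, a decision tree with $2^k$ leaves, and a DNF with at most $2^k$ terms. Taking $k=\log n$ shows that logarithmic juntas, linear-size trees and linear-size DNFs need superlinear memory.

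However, this bound exceeds the length of a single example by only a logarithmic factor, whereas the baseline stores about $n$ examples. Lyu et al. (2023) point out that polynomial gaps remain for exactly these three classes. The general extractor method of Garg et al. (2018) cannot close them, because every shallow tree is noticeably correlated with a short parity (Appendix F). Stronger bounds are known for parities with very noisy labels (Garg et al., 2021; arXiv:2612.49123), but their gain comes from the noise, which is absent here.

We determine the memory requirement of all three classes up to subpolynomial factors.

**Theorem 1 (Main Result, Informal Version of Theorem 2).** *Fix $\varepsilon>0$. A one-pass learner for depth-$k$ decision trees needs either $(n2^k)^{1-\varepsilon}$ bits of memory or $n^{\Omega(k)}$ examples. A one-pass learner for $k$-juntas needs either $(n2^{k/2})^{1-\varepsilon}$ bits or $n^{\Omega(k)}$ examples. This holds even if the learner only has to predict slightly better than chance.*

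The theorem has three consequences. First, storing a training set is nearly optimal for trees and DNFs (Section 3.1). Second, juntas are polynomially cheaper: at $k=\log n$, their memory exponent is $3/2$ rather than $2$ (Section 3.2). Third, learning a very sparse neural network online can require nearly as many trainable bits as a dense network has weights (Section 3.3).

## 2 Preliminaries

Section 2.1 specifies the learner, Section 2.2 the hard targets, and Section 2.3 the objects that track what the learner knows. Logarithms are in base two.

### 2.1 Learning Model

A learner with memory $S$ reads $T$ examples $(x^t,y^t)$. It starts in a fixed state $V_0$ and updates
$$V_t=u_t(V_{t-1},x^t,y^t),$$
where the maps $u_t$ are arbitrary and each $V_t$ has at most $2^S$ possible values. Its hypothesis is any Boolean function determined by $V_T$. A randomized learner is a distribution over such learners, so random bits are not charged to memory. Our lower bounds average over a fixed prior on targets, and it therefore suffices to prove them for deterministic learners.

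The inputs are independent and uniform on $\{\pm1\}^n$. The *true stream* has $y^t=f(x^t)$. In the *reference stream*, the labels are independent fair signs. We write $\mathbb P_{\rm ref}$ and $\mathbb E_{\rm ref}$ for the latter. A learner *learns* a class if, for every $f$ in it, the hypothesis has error at most $1/10$ with probability at least $2/3$. The size of a tree is its number of leaves.

### 2.2 Hard Targets and Parameters

Let $h,\ell,c$ be integers, with $\ell$ even, such that
$$\ell\ge200,\qquad 2\ell\le h\le\min\{c\ell/20,\;2^{c-1}\},\qquad n\ge2^{10c}.\tag{1}$$
A target has three independent components $\theta=(A,g,B)$.

**Address.** Draw $A_1,\dots,A_h$ independently and uniformly from $[n]$. The *address* of $x$ is $x_A=(x_{A_1},\dots,x_{A_h})$.

**Table.** Draw a uniformly random function $g:\{\pm1\}^h\to\{\pm1\}$.

**Mask.** Each address $a$ receives a uniform tuple $B(a)\in[n]^\ell$. Under the *tree prior*, these tuples are independent. Under the *junta prior*, they are all equal.

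The target is
$$f_\theta(x)=g(x_A)\prod_{j=1}^{\ell}x_{B(x_A)_j}.$$
It is always a decision tree of depth at most $h+\ell$. Under the junta prior it is also an $(h+\ell)$-junta. We set
$$\beta=4^{-c},\qquad \tau=2^{-c\ell},\qquad m=\begin{cases}2^{h-\ell}&\text{for the tree prior},\\ \lfloor2^{h/2-\ell}\rfloor&\text{for the junta prior}.\end{cases}$$
The numerical estimates below use the following consequences of (1):
$$c\ge40,\quad 1\le m\le2^h\le\tau^{-1/20},\quad 2^c\le\tau^{-1/200},\quad(2\beta)^\ell\le\tau,\quad\beta^2n\ge2^{6c},\quad\beta^3n\ge2^{4c}.\tag{2}$$

### 2.3 Lists and Weights

A *list* $Z$ is a finite sequence of labelled examples $(x^i,y^i)$, called its rows. For a set $U$ of row positions, define
$$\langle U\rangle=\frac1n\sum_{j=1}^n\prod_{i\in U}x^i_j .$$
The list is *regular* if $|\langle U\rangle|\le\beta$ whenever $1\le|U|\le6c$.

Given $A$, rows with the same address form a *cell*. The *excess* $e_A(Z)$ is the number of rows minus the number of nonempty cells. Under the tree prior, $Z$ is *crowded* if some cell has more than $c$ rows. Under the junta prior, it is crowded if $e_A(Z)\ge c$. Sublists of regular lists are regular, and sublists of uncrowded lists are uncrowded.

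Finally, define the weight and the truncated weight
$$W_\theta(Z)=\prod_{i}\bigl(1+y^if_\theta(x^i)\bigr),\qquad \widetilde W_\theta(Z)=W_\theta(Z)\,\mathbf 1\{Z\text{ is uncrowded under }A\}.$$
The factor $1+yf_\theta(x)$ is the likelihood ratio of a true example to a reference example. Both weights equal $1$ on the empty list.

## 3 Main Result and Discussions

For the learners and priors of Section 2, the formal statement is as follows. We have not optimized the constants.

**Theorem 2 (Trees and Juntas Look Random to Learners with Small Memory).** *Let $0<\varepsilon\le1$, and let $n,k$ be integers with $\varepsilon^2\log n\ge2000$ and $1000/\varepsilon\le k\le n^{\varepsilon/20}$. There are priors on depth-$k$ decision trees and on $k$-juntas with the following property. Suppose that a learner reads $T\ge1$ examples and has memory*
$$S\le(n2^k)^{1-\varepsilon}\quad\text{(trees)},\qquad\text{or}\qquad S\le(n2^{k/2})^{1-\varepsilon}\quad\text{(juntas)}.$$
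*Then, for a target drawn from the corresponding prior:*

1. *The laws of $V_T$ under the true and reference streams have total variation distance at most $2Tn^{-\varepsilon^2k/400}$.*
2. *The expected accuracy of the hypothesis is at most $\frac12+2(T+1)n^{-\varepsilon^2k/400}$.*

The parameter $\varepsilon$ may depend on $n$. We discuss the consequences first and prove the theorem in Section 4.

### 3.1 Storing a Training Set Is Nearly Optimal for Trees and DNFs

A depth-$k$ tree has size at most $2^k$ and is a DNF with at most $2^k$ terms. Theorem 2 therefore applies to both classes. Standard arguments give the upper bounds that it has to match.

**Proposition 3 (Upper Bounds, complete proof in Appendix E).** *Size-$s$ decision trees and $s$-term DNFs can be learned with $O(s\log^2(ns))$ examples and $O(ns\log^2(ns))$ bits. The class of $k$-juntas can be learned with $O(2^{k/2}k\log n+2^k)$ examples and $O(n2^{k/2}k\log n+2^k)$ bits.*

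The first learner stores its whole sample and fits it afterwards. For polynomial $s$, Theorem 2 shows that saving a factor $n^{\Omega(1)}$ over this learner raises the sample size from $\tilde O(s)$ to $n^{\Omega(\log n)}$.

### 3.2 Juntas Have a Smaller Memory Exponent

The junta learner separates the search for relevant variables from the learning of the table. A wrong variable set is refuted by two examples that agree on it and have different labels. By the birthday effect, about $2^{k/2}$ stored examples contain such a pair (see Beretta et al., 2025). Theorem 2 shows that no further polynomial saving is possible.

**Corollary 4 (Exact Memory Exponents, complete proof in Appendix E).** *Fix $a>0$, and let $k=\lfloor a\log n\rfloor$ and $s=2^k$. Define $\kappa$ as follows.*

| Class | Exponent $\kappa$ | Memory at $a=1$ |
|---|---|---|
| size-$s$ decision trees | $1+a$ | $n^{2\pm o(1)}$ |
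| $s$-term DNFs | $1+a$ | $n^{2\pm o(1)}$ |
| $k$-juntas | $\max\{1+a/2,\;a\}$ | $n^{3/2\pm o(1)}$ |

*Each class can be learned with $\tilde O(n^a)$ examples and $\tilde O(n^\kappa)$ bits. For every fixed $b$, learning it from at most $n^b$ examples requires $n^\kappa/2^{O(\sqrt{\log n})}$ bits, where the implied constant depends on $a$ and $b$.*

### 3.3 Sparse Targets Can Force Large Models

The indicator of a leaf at depth $w$ is $\mathrm{ReLU}\bigl(\sum_{j=1}^w\sigma_jx_{i_j}-w+1\bigr)$ for suitable signs $\sigma_j$ and indices $i_j$. Hence a depth-$k$ tree is a one-hidden-layer network with at most $s=2^k$ units and $O(s\log s)$ nonzero weights.

Any model trained online, one example at a time, is a learner in our sense. Its memory is the number of bits in its trainable parameters and optimizer state, while frozen random weights are free. For polynomial $s$, Theorem 2 implies that learning these sparse networks in polynomially many steps needs $(ns)^{1-o(1)}$ such bits, whatever the architecture. This is nearly the size of a fully connected layer with $s$ units.

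## 4 Proof of Main Theorem

Fix either prior and parameters satisfying (1). Assume that
$$S\le\beta^3nm/2,\qquad T\le1/\tau.\tag{3}$$
We run the learner on the reference stream and maintain, for the analysis only, a list of fewer than $m$ examples. We show that reweighting this run by the list reproduces the true run. The step-by-step replacement follows the plan of Raz (2016), with lists of examples in place of his affine subspaces. The three supporting lemmas are proved in Appendices B–D.

The first lemma says that a short regular list gives almost no evidence that the labels come from a target.

**Lemma 5 (Short Lists Have Unit Weight, complete proof in Appendix B).** *Every regular list $Z$ with at most $m$ rows, whatever its labels, satisfies $|\mathbb E_\theta\widetilde W_\theta(Z)-1|\le2\tau^{1/2}$.*

The list gains a row at each step, so we need a rule for discarding rows. We call a random list of fixed length at most $m$ *dense with core $C$* if it is always regular, its labels are deterministic, and its input entries can be divided into deterministic *pinned* entries and *free* entries such that:

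- Each row is either entirely pinned or has fewer than $\beta n$ pinned entries. The entirely pinned rows, with their labels, form $C$.
- If a set $I$ of free entries meets $r(I)$ rows, then each assignment to $I$ has probability at most
$$2^{-|I|+\beta^2\min\{|I|,\;\beta n\,r(I)\}}.\tag{4}$$

The next lemma is the only place where the memory bound is used.

**Lemma 6 (Small Memory Leaves a Small Core, complete proof in Appendix C).** *Let $V$ and $Z$ be functions of the reference stream. Suppose that $V$ has at most $2^S$ values, and that $Z$ lists at most $m$ examples from distinct times. The values of $(V,Z)$ can be partitioned into a failure set of probability at most $2\tau$ and a collection of parts. On each part, $V$ is constant and the conditional law of $Z$ is dense with a core of at most $m-1$ rows.*

Rows outside the core can then be discarded at little cost.

**Lemma 7 (Only the Core Matters, complete proof in Appendix D).** *If $Z$ is dense with core $C$, then*
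$$\mathbb E_\theta\bigl|\mathbb E_Z\widetilde W_\theta(Z)-\widetilde W_\theta(C)\bigr|\le2\tau^{1/4}.$$

We now combine the lemmas. Let $Z_0$ be empty. Given $Z_{t-1}$, append the $t$-th reference example to obtain $Z_t^+$, and apply Lemma 6 to $(V_t,Z_t^+)$. Let $E_t$ be the event that this pair avoids the failure set. On $E_t$, let $Z_t$ be the core of its part. Otherwise let $Z_t$ be empty. By induction, $Z_t$ is a regular list of at most $m-1$ examples from distinct times, determined by the first $t$ examples.

Let $p_t^\theta$ be the law of $V_t$ on the true stream with target $f_\theta$. Define two nonnegative measures on states:
$$q_t^\theta(v)=\mathbb E_{\rm ref}\bigl[\mathbf 1\{V_t=v\}\widetilde W_\theta(Z_t)\bigr],\qquad 
\bar q_t^\theta(v)=\mathbb E_{\rm ref}\bigl[\mathbf 1\{V_t=v\}\mathbf 1_{E_t}\widetilde W_\theta(Z_t^+)\bigr].$$
Let $K_t^\theta$ be the Markov kernel of step $t$ on the true stream, so that $p_t^\theta=p_{t-1}^\theta K_t^\theta$. The new reference example is independent of $(V_{t-1},Z_{t-1})$. Hence
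$$(q_{t-1}^\theta K_t^\theta)(v)=\mathbb E_{\rm ref}\bigl[\mathbf 1\{V_t=v\}\widetilde W_\theta(Z_{t-1})(1+y^tf_\theta(x^t))\bigr]\ge\bar q_t^\theta(v),$$
where the inequality holds because $Z_{t-1}$ is uncrowded whenever $Z_t^+$ is. The $\ell_1$ distance between these measures is therefore the difference of their masses. A Markov kernel preserves mass, so Lemmas 5 and 6 give
$$\mathbb E_\theta\|q_{t-1}^\theta K_t^\theta-\bar q_t^\theta\|_1\le(1+2\tau^{1/2})-(1-2\tau)(1-2\tau^{1/2})\le4\tau^{1/2}+2\tau.\tag{5}$$
Next, $V_t$ is constant on each part, and $\widetilde W_\theta(Z_t)=1$ on the failure set. Applying Lemma 7 to each part gives
$$\mathbb E_\theta\|\bar q_t^\theta-q_t^\theta\|_1\le2\tau^{1/4}+2\tau.\tag{6}$$
The bounds (5) and (6) sum to at most $3\tau^{1/4}$. Since $p_0^\theta=q_0^\theta$ and Markov kernels do not increase $\ell_1$ distance,
$$\mathbb E_\theta\|p_T^\theta-q_T^\theta\|_1\le3T\tau^{1/4}.$$
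By Lemma 5, $\mathbb E_\theta q_T^\theta$ is within $2\tau^{1/2}$ in $\ell_1$ of the reference law of $V_T$. Thus the total variation distance between $\mathbb E_\theta p_T^\theta$ and the reference law is at most $2T\tau^{1/4}$. This bound is trivially true when $T>1/\tau$.

It remains to choose the parameters. Under the hypotheses of Theorem 2, set
$$\ell=2\lfloor\varepsilon k/8\rfloor,\qquad h=k-\ell,\qquad c=\lfloor(\varepsilon\log n)/10\rfloor.$$
Then $200\le\varepsilon k/5\le\ell\le\varepsilon k/4$, so $h\ge2\ell$. Moreover,
$$c\ell\ge\frac{\varepsilon^2k\log n}{100}\ge20k,\qquad 2^{c-1}\ge\frac{n^{\varepsilon/10}}4\ge k,\qquad 2^{10c}\le n.$$
Hence (1) holds and $\tau^{1/4}\le n^{-\varepsilon^2k/400}$. We also have $\beta^3n/4\ge n^{1-0.6\varepsilon}/4\ge n^{1-\varepsilon}$. For trees, $m=2^{k-2\ell}\ge2^{k(1-\varepsilon)}$. For juntas, $m\ge\frac12\,2^{(k-3\ell)/2}\ge\frac12\,2^{k(1-\varepsilon)/2}$. The memory condition in (3) follows in both cases, which proves claim 1.

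For claim 2, let the learner read one more example and record only whether its hypothesis predicts the label. On the reference stream this happens with probability exactly $1/2$. On the true stream its probability is the expected accuracy. Claim 1 with $T+1$ examples gives the bound. ∎

## 5 Conclusion

We have determined the memory exponents for learning decision trees, DNFs and juntas from polynomially many uniform examples. Trees and DNFs require nearly the space of a full training set. Juntas require nearly the space of a birthday-size sample, together with their table. Appendix F places these results among earlier work.

**Limitations and Future Work.** The upper and lower bounds in Corollary 4 differ by a factor $2^{O(\sqrt{\log n})}$, and we do not know which is closer to the truth. The proof uses the independence of each new example, so it does not cover several passes over the same data. The upper bounds for trees and juntas hold for every input distribution, but the one for DNFs uses uniform inputs. Distribution-free DNF learning might need more memory.

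## Appendix A. Helper Lemmas

Fix $A$ and a list $Z$. For a set $U$ of rows, let
$$\varphi_A(U)=\mathbb E_{g,B}\prod_{i\in U}f_\theta(x^i),\qquad \Phi_A(Z)=\sum_{U\ne\emptyset}\varphi_A(U).$$
Call $U$ *even* if its intersection $U_a$ with the cell of each address $a$ has even size. Averaging over $g$ shows that $\varphi_A(U)=0$ unless $U$ is even. For even $U$, averaging over $B$ gives
$$\varphi_A(U)=\prod_a\langle U_a\rangle^\ell\quad\text{(tree prior)},\qquad \varphi_A(U)=\langle U\rangle^\ell\quad\text{(junta prior)}.\tag{7}$$
Since $\ell$ is even, $0\le\varphi_A(U)\le1$. Expanding the product that defines $W_\theta$ yields
$$|\mathbb E_{g,B}W_\theta(Z)-1|\le\Phi_A(Z).\tag{8}$$
A list of excess $e$ has exactly $2^e$ even sets. Each has at most $2e$ rows, because it avoids the cells of size one.

**Lemma 8 (Regular Lists Are Rarely Crowded).** *Let $Z$ be regular with at most $m$ rows. Then:*

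1. *$\mathbb P_A(Z\text{ is crowded})\le\tau^{1/2}$.*
2. *If $Z$ is uncrowded under $A$, then $\Phi_A(Z)\le\tau^{1/2}$. In particular, $\mathbb E_{g,B}W_\theta(Z)\le2$.*

*Proof.* Fix a forest $F$ with $c$ edges on the rows. The fraction of columns in which the endpoints of every edge agree is
$$\frac1n\sum_{j=1}^n\prod_{\{u,v\}\in F}\frac{1+x^u_jx^v_j}2=2^{-c}\sum_{F'\subseteq F}\langle\partial F'\rangle,$$
where $\partial F'$ is the set of odd-degree vertices of $F'$. For nonempty $F'$, this set is nonempty and has size at most $2c$. By regularity, the fraction is at most $2^{-c}+\beta$. Thus the probability that every edge joins rows with equal addresses is at most
$$2^{-ch}(1+2^{-c})^h\le2\cdot2^{-ch}.$$
Under the tree prior, crowding yields such a forest that is a star, and there are at most $m^{c+1}$ stars. Under the junta prior, it yields one of at most $m^{2c}$ forests. The union bounds are at most $2m\tau$ and $2\tau^2$, respectively. Both are at most $\tau^{1/2}$ by (2).

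Now suppose that $Z$ is uncrowded. Under the tree prior, (7) factors over at most $m$ cells, each of size at most $c$. Hence
$$\Phi_A(Z)\le(1+2^c\tau)^m-1\le2m2^c\tau\le\tau^{1/2}.$$
Under the junta prior, there are at most $2^c$ even sets, each of size at most $2c$. Hence $\Phi_A(Z)\le2^c\tau\le\tau^{1/2}$. ∎

**Lemma 9 (Dense Rows Create Few Correlations).** *Let $Z$ be a fixed list with at most $m$ rows, and let $R'$ consist of the non-core rows of a dense random list. In the concatenation $ZR'$, call a row of $R'$* exceptional *if it is the last row of a set $U$ with $|U|\le6c$ and $|\langle U\rangle|>2\beta$. The number $J$ of exceptional rows satisfies $\mathbb P(J\ge j)\le\tau^j$ for all $j\ge1$.*

*Proof.* If $J\ge j$, there are $j$ such sets with distinct last rows in $R'$. There are at most $(2m)^{6cj}$ choices of these sets. Fix one choice. The event that all $j$ correlations exceed $2\beta$ in absolute value depends only on the free entries of at most $6cj$ rows. By (4), its probability is at most $2^{6cj\beta^3n}$ times its probability when those entries are independent and uniform.

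Under the uniform law, reveal the rows in order. When the last row of a set $U$ is revealed, its pinned columns contribute less than $\beta$ in absolute value to $\langle U\rangle$. Its free columns contribute $1/n$ times a sum of at most $n$ independent fair signs. By Hoeffding's inequality, the conditional probability of $|\langle U\rangle|>2\beta$ is at most $2e^{-\beta^2n/2}$. Therefore
$$\mathbb P(J\ge j)\le\Bigl[(2m)^{6c}\,2^{6c\beta^3n}\cdot2e^{-\beta^2n/2}\Bigr]^j.$$
The bracket is at most $\tau$, since $6c\beta\le1/10$ and $6c(h+1)+1+c\ell\le8c2^c\le\beta^2n/10$. ∎

## Appendix B. Complete Proof of Lemma 5

By Lemma 8, $Z$ is uncrowded with probability at least $1-\tau^{1/2}$ over $A$. For each such $A$, Lemma 8 and (8) give $|\mathbb E_{g,B}W_\theta(Z)-1|\le\tau^{1/2}$. Hence
$$(1-\tau^{1/2})^2\le\mathbb E_\theta\widetilde W_\theta(Z)\le1+\tau^{1/2},$$
which implies the claim. ∎

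## Appendix C. Complete Proof of Lemma 6

We use a variant of the density-restoring partition of Göös et al. (2016, 2017).

First, put every value with an irregular list into the failure set. By Hoeffding's inequality and a union bound over sets of at most $6c$ times, these values have total probability at most
$$2T^{6c}e^{-\beta^2n/2}\le\tau.$$
Here we used $\log T\le c\ell$ and $6c^2\ell+c\ell+1\le8c^22^c\le\beta^2n/2$.

Group the remaining values by $V$, the length of $Z$, and its labels. There are at most $2^{S+m+1}$ groups. Set $\eta=\tau2^{-S-m-1}$ and process each group as follows.

Let $\mu$ be the unnormalized reference law restricted to the values in the group that have not yet been assigned to a part. For a partial assignment $\alpha$ to the input matrix, let $\mu(\alpha)$ be the mass of the matrices extending it. Write $|\alpha|$ for the number of assigned entries and $|\alpha_i|$ for the number in row $i$. Define
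$$D(\alpha)=\beta^2\sum_i\min\{|\alpha_i|,\beta n\},\qquad \mathrm{score}(\alpha)=\mu(\alpha)\,2^{|\alpha|-D(\alpha)}.$$
While $\mu$ has mass at least $\eta$, choose $\alpha$ of maximum score, breaking ties in favour of larger $|\alpha|$. The unassigned values extending $\alpha$ form a new part, whose pinned entries are those of $\alpha$.

The empty assignment has score at least $\eta$. Each part therefore has positive mass, and the process terminates. Put the values left at the end into the failure set. Over all groups, this adds probability at most $\tau$. We now verify the three remaining properties of a part.

**Rows are entirely or lightly pinned.** Suppose that $\beta n\le|\alpha_i|<n$. Assign one more entry of row $i$ its more likely value. This retains at least half of $\mu(\alpha)$, increases $|\alpha|$ by one, and leaves $D$ unchanged. The score does not decrease, contradicting the choice of $\alpha$.

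**The free entries are dense.** If $\alpha'$ extends $\alpha$ to a set $I$ of free entries, maximality gives
$$\frac{\mu(\alpha')}{\mu(\alpha)}\le2^{-|I|+D(\alpha')-D(\alpha)}.$$
Since $D(\alpha')-D(\alpha)\le\beta^2\min\{|I|,\beta n\,r(I)\}$, this proves (4).

**The core is small.** If $Z$ extends $\alpha$, then some tuple of at most $m$ distinct times has inputs extending $\alpha$. A union bound gives $\mu(\alpha)\le T^m2^{-|\alpha|}$. Together with $\mathrm{score}(\alpha)\ge\eta$, this implies $2^{D(\alpha)}\le T^m/\eta$. Each core row contributes $\beta^3n$ to $D(\alpha)$, so
$$\beta^3n\,|C|\le m\log T+\log(1/\eta)\le S+(m+1)(c\ell+1)<\beta^3nm.$$
The last step uses (3) and $4(c\ell+1)<2^{4c}\le\beta^3n$. Hence $|C|\le m-1$. ∎

## Appendix D. Complete Proof of Lemma 7

Let $R$ be the non-core rows of $Z$, and let $G$ indicate that $Z$ is uncrowded under $A$. If $C$ is crowded under $A$, both weights in the lemma vanish. We therefore consider only those $A$ for which $C$ is uncrowded. For them,
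$$\mathbb E_Z\widetilde W_\theta(Z)-\widetilde W_\theta(C)=H_\theta-W_\theta(C)\,\mathbb P_Z(G=0),\tag{9}$$
where
$$H_\theta=W_\theta(C)\,\mathbb E_Z\bigl[G\,(W_\theta(R)-1)\bigr].$$
By Lemma 8, the last term of (9) contributes at most $2\,\mathbb P_{A,Z}(G=0)\le2\tau^{1/2}$ in expectation. The same lemma gives the crude bound
$$\mathbb E_{g,B}|H_\theta|\le\mathbb E_Z\bigl[G\,\mathbb E_{g,B}(W_\theta(Z)+W_\theta(C))\bigr]\le4.$$

**Typical addresses.** Call $A$ *typical* if, for each non-core row, it contains at least $h-\ell$ distinct columns that are free in that row. Fix such a row. Given the earlier indices, $A_i$ is pinned in this row or repeats an earlier index with probability at most $\beta+h/n\le2\beta$. A union bound over rows and sets of $\ell$ positions gives
$$\mathbb P(A\text{ is not typical})\le m2^h(2\beta)^\ell\le\tau^{1/2}.$$
These values of $A$ contribute at most $4\tau^{1/2}$ to the expectation of $|H_\theta|$.

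**Reduction to two copies.** Fix a typical $A$. Let $Z'$ be an independent copy of $Z$, with non-core rows $R'$ and indicator $G'$. Cauchy–Schwarz with the nonnegative weight $W_\theta(C)$, together with $\mathbb E_{g,B}W_\theta(C)\le2$, gives
$$\begin{aligned}
\bigl(\mathbb E_{g,B}|H_\theta|\bigr)^2
&\le2\,\mathbb E_{Z,Z'}\Bigl[GG'\,\mathbb E_{g,B}\bigl[W_\theta(C)(W_\theta(R)-1)(W_\theta(R')-1)\bigr]\Bigr]\\
&\le2\,\mathbb E_{Z,Z'}\bigl[GG'\,\Phi_A(ZR')\bigr].
\end{aligned}\tag{10}$$
For the second inequality, expand the product. Its expectation is a sum of terms $\pm\varphi_A(U)$, one for each set $U$ of rows of $ZR'$ that meets both $R$ and $R'$.

We claim that, for every value of $Z$ with $G=1$,
$$\mathbb E_{Z'}\bigl[G'\,\Phi_A(ZR')\bigr]\le\tau^{1/2}.\tag{11}$$
Let $J$ be as in Lemma 9. We use the following observation under both priors. If $1\le|U|\le6c$ and $U$ contains no exceptional row, then $\langle U\rangle^\ell\le(2\beta)^\ell\le\tau$. Indeed, either $U$ lies in the regular list $Z$, or its last row is a non-exceptional row of $R'$.

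**The tree prior.** When $G'=1$, the list $ZR'$ has at most $2m$ nonempty cells, each with at most $2c$ rows. By (7), $1+\Phi_A(ZR')$ is a product over these cells. A cell without exceptional rows contributes at most $1+4^c\tau$. Each of the at most $J$ other cells contributes at most $4^c$. Thus
$$G'\,\Phi_A(ZR')\le4^{cJ}(1+4^c\tau)^{2m}-1.$$
Lemma 9 gives $\mathbb E\,4^{cJ}\le\sum_{j\ge0}(4^c\tau)^j\le(1+4^c\tau)^2$. The left side of (11) is therefore at most
$$(1+4^c\tau)^{2m+2}-1\le8m4^c\tau\le\tau^{1/2}.$$

**The junta prior.** Let $X$ count the rows of $R'$ whose address occurs in $Z$. If $X\ge j$, we can match $j$ distinct rows of $R'$ to rows of $Z$ with equal addresses. There are at most $m^{2j}$ possible matchings. Since $A$ is typical, each prescribes the values of at least $j(h-\ell)$ free entries. By (4) and $\beta^2h\le1$,
$$\mathbb P(X\ge j)\le\bigl(m^2\,2^{-(1-\beta^2)(h-\ell)}\bigr)^j\le2^{(1-\ell)j}.$$
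When $G'=1$, we have
$$e_A(ZR')\le e_A(Z)+e_A(R')+X\le2c+X.$$
Counting even sets gives $\Phi_A(ZR')\le2^{2c+X}$. If in addition $X\le c$ and $J=0$, every even set has at most $6c$ rows, and the observation gives $\Phi_A(ZR')\le8^c\tau$. The left side of (11) is therefore at most
$$8^c\tau+8^c\,\mathbb P(J\ge1)+4^c\sum_{j>c}2^{(2-\ell)j}\le3\cdot16^c\tau\le\tau^{1/2}.$$

This proves (11) under both priors. By (10), typical values of $A$ contribute at most $\sqrt2\,\tau^{1/4}$. The three contributions sum to at most $\sqrt2\,\tau^{1/4}+6\tau^{1/2}\le2\tau^{1/4}$. ∎

## Appendix E. Proofs of Proposition 3 and Corollary 4

**Trees and DNFs.** We use Occam's razor (Blumer et al., 1987). Store $N=\lceil Ks\log^2(ns)\rceil$ examples, for a large constant $K$. A fixed hypothesis with error above $1/10$ is consistent with them with probability at most $e^{-N/10}$. There are at most $(n+2)^{2s}$ trees of size at most $s$. Hence, with probability at least $9/10$, every consistent one has error at most $1/10$.

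For a DNF target, let $w=\lceil\log(10Ns)\rceil$. With probability at least $9/10$, no stored example satisfies a target term of width above $w$. In that case, some DNF with at most $s$ terms of width at most $w$ is consistent. There are at most $(2n+2)^{ws}$ such formulas, so the same union bound applies when $K$ is large enough.

**Juntas.** For a set $L$ of $k$ variables, let $p_a^\pm=\mathbb P(x_L=a,\ f(x)=\pm1)$ and $r_a=\min\{p_a^+,p_a^-\}$. Call $L$ *poor* if $\sum_ar_a>1/200$. A *conflict* for $L$ is a pair of examples that agree on $L$ and have different labels.

Consider a batch whose size is Poisson with mean $\lambda=200\cdot2^{k/2}$. The counts of the pairs $(a,\pm1)$ are independent. A poor set therefore has no conflict in the batch with probability at most
$$\exp\Bigl(-\sum_a(1-e^{-\lambda r_a})^2\Bigr)\le\exp\Bigl(-\frac14\sum_a\min\{1,\lambda r_a\}^2\Bigr)\le e^{-1/4}.$$
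The last step is immediate if some $\lambda r_a\ge1$, and otherwise follows from Cauchy–Schwarz. After $b_0=O(k\log n)$ batches, every poor set has a conflict with probability at least $0.99$. By Markov's inequality, these batches fit in $\lceil100b_0\lambda\rceil$ examples with probability at least $0.99$.

The learner stores that many examples and chooses a set $L$ without conflicts. One exists because $f$ is a $k$-junta, and the chosen set is not poor with probability at least $0.98$. The learner then reads $N'=100\cdot2^k$ fresh examples and keeps the first label seen for each value of $x_L$. Write $p_a=p_a^++p_a^-$. If $L$ is not poor, the expected error of this table is at most
$$\sum_{a:\,p_a>0}\Bigl(\frac{2p_a^+p_a^-}{p_a}+p_a(1-p_a)^{N'}\Bigr)\le2\sum_ar_a+\frac{2^k}{N'}\le\frac1{50}.$$
The error then exceeds $1/10$ with probability at most $1/5$. The total failure probability is below $1/3$, which proves Proposition 3. ∎

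**The exponents.** Proposition 3 gives the upper bounds in Corollary 4. For the lower bounds, take $\varepsilon=K/\sqrt{\log n}$ with $K^2=\max\{2000,\ 800(b+1)/a\}$. For large $n$, the hypotheses of Theorem 2 hold and $\varepsilon^2k/400\ge b+1$. A learner within the memory bound of the theorem then has expected accuracy $1/2+o(1)$, whereas learning requires at least $\frac23\cdot\frac9{10}=\frac35$. Since $(n2^k)^\varepsilon=2^{O(\sqrt{\log n})}$, this gives the exponent $1+a$ for trees and DNFs, and $1+a/2$ for juntas.

Juntas also need $\Omega(2^k)$ bits. Let $f$ be a uniformly random function of the first $k$ variables. The accuracy of a fixed hypothesis is an average of $2^k$ independent $[0,1]$-valued variables with mean $1/2$. It reaches $9/10$ with probability at most $e^{-2^k/4}$. A deterministic learner has at most $2^S$ hypotheses, so success probability $2/3$ requires $2^Se^{-2^k/4}\ge2/3$. This gives the exponent $a$ and completes the proof of Corollary 4. ∎

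## Appendix F. Related Work

**Time–Space Lower Bounds for Learning.** General methods were developed by Raz (2017), Beame et al. (2018) and Garg et al. (2018). Gonen et al. (2020) relate bounded-memory learning to statistical query dimension, and Lyu et al. (2023) treat a constant number of passes.

The theorem of Garg et al. (2018) assumes that every submatrix containing a $2^{-u}$ fraction of the inputs and a $2^{-v}$ fraction of the targets has bias at most $2^{-r}$. It concludes that learning needs $\Omega(uv)$ bits or $2^{\Omega(r)}$ examples. Every depth-$k$ tree has a Fourier coefficient of degree at most $k$ and magnitude at least $2^{-k}$. In any family of such trees, an $n^{-O(k)}$ fraction therefore correlates with the same signed parity. Thus $r>k$ forces $uv=O(nk\log n)$. Our argument avoids this limit because Lemma 7 needs a small error only on average over the prior.

**Noise and Short Streams.** Garg et al. (2021) show that label noise increases the memory needed for parities. Optimal dependence on the noise is obtained in arXiv:2612.49123, which also treats sparse parities, and in arXiv:2612.50783. Dagan and Shamir (2018) and Garg et al. (2026) prove trade-offs for detecting correlations and planted structures. Brown et al. (2022) show that natural prediction problems can require memory comparable to a training set. Their bounds are strongest near the minimal sample size and decay as the stream grows, whereas Theorem 2 persists for $n^{\Omega(k)}$ noiseless examples.

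**Origins of the Techniques.** Replacing a learner, one step at a time, by one whose knowledge has an explicit form is the strategy of Raz (2016) and Kol et al. (2017). Decompositions into pinned and dense coordinates come from communication complexity (Göös et al., 2016, 2017) and from presampling for random oracles (Unruh, 2007; Coretti et al., 2018). Masking a junta by a parity goes back to Blum et al. (1993). The birthday bound for selecting junta variables is known in a sharp form (Beretta et al., 2025), and Appendix E includes a weaker version for completeness. To our knowledge, the new ingredients are the simulation by a pruned list of actual examples, the row-capped penalty $D(\alpha)$ that keeps this list short, and Lemma 7.
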